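# Bounding the Loss from Reusing Subproblems with a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent acting under uncertainty can save effort by reusing its solution to part of a task, at some cost in the quality of its policy. For Markov decision processes (MDPs) that reward only the arrival at a goal, Bowling and Veloso bounded this cost in terms of the values of the subproblem's exits. Their proof builds a non-stationary policy and decomposes values into sums over paths. The contribution of this paper is a simpler proof of their theorem, with the same hypotheses and the same constant. We obtain one comparison inequality by looking at where a function is largest. The theorem follows on substituting two functions into it: the optimal value function and a function with only two values. A four-state example shows that the constant cannot be improved.

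## 1 Introduction

Large decision problems are often attacked one region at a time. A planner may decompose the state space [Dean and Lin, 1995], or store local policies and treat them as single actions [Hauskrecht *et al.*, 1998; Parr, 1998]. A local policy, however, is chosen without regard to what lies beyond its region. The fastest way out of a room may lead through the wrong door.

In this paper we revisit the main theorem of Bowling and Veloso [1999, Theorem 2], which limits the loss when all the doors are nearly equally good. We first recall their setting and give a small example of how the loss arises. We then state a comparison lemma and the theorem, and check the bound against the example. The complete proof is in appendices A and B. It needs no background beyond the Bellman equations.

## 2 Markov Decision Processes

An MDP has finite sets of states $S$ and actions $A$, transition probabilities $T(s,a,s')$, expected rewards $R(s,a)$, and a discount factor $0\le\gamma<1$. A policy is a map $\pi:S\to A$, and $V^\pi(s)$ is its expected discounted reward from $s$. We use the following standard fact [Puterman, 1994, chapter 6]. Some policy $\pi^*$ is optimal at all states simultaneously, and its value function satisfies the Bellman equations,

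$$V^*(s)=\max_a\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V^*(s')\Big).$$

The same holds if the set of available actions depends on the state.

We fix $\pi^*$ and abbreviate its reward and its one-step average by

$$r(s)=R(s,\pi^*(s)),\qquad (Pf)(s)=\sum_{s'}T(s,\pi^*(s),s')f(s').$$

Thus $V^*=r+\gamma PV^*$.

A *goal state MDP* has a set $G$ of absorbing states. Entering $G$ from outside pays 1, and every other transition pays 0. All MDPs below are of this kind.

## 3 Subproblems

The definitions here and in section 5 are those of Bowling and Veloso [1999], specialized to the case their theorem treats, in which every exit is a goal of the subproblem.

**Definition 1** *The* boundary *$B$ of a set $S'\subseteq S$ consists of the states outside $S'$ that some action can reach from $S'$ in one step.*

**Definition 2** *Suppose that neither $S'$ nor $B$ meets $G$. The* subproblem *$\mathcal S=(S',B)$ is the task on $S'$, with the original transitions, that ends and pays 1 when the agent enters $B$.*

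If $\tau\ge1$ is the number of steps taken to leave $S'$, then a policy's value in the subproblem is $E[\gamma^{\tau-1}]$. Runs that never leave contribute zero. Solving the subproblem therefore maximizes $E[\gamma^\tau]$ from every state of $S'$.

**Definition 3** *A policy* uses *$\mathcal S$ if its actions on $S'$ solve $\mathcal S$ optimally. We write $\pi^*_{\mathcal S}$ for a best such policy in the full MDP.*

From now on $V$ denotes $V^*$, and $W$ denotes the value function of $\pi^*_{\mathcal S}$.

## 4 Example

Fix $\alpha,\rho,\gamma\in(0,1)$ and $0<\epsilon<1-\rho$. There are four states: a room $S'=\{x\}$, two doors $B=\{y,z\}$, and a goal. The only choice is at $x$.

- At $x$, the action *quick* moves to $z$. The action *slow* moves to $y$ with probability $1-\epsilon$.
- From $y$, the agent reaches the goal with probability $\epsilon$ and slips back to $x$ with probability $\rho$.
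- From $z$, the agent reaches the goal with probability $q$.

With any remaining probability the agent stays where it is. Put

$$k=1-\gamma(1-\rho-\epsilon),\qquad w=\frac{\epsilon}{k-\alpha\rho\gamma^2}\in(0,1],\qquad \theta=\frac{\gamma(1-\epsilon)}{1-\gamma\epsilon}.$$

The value of $z$ is $q/(1-\gamma+\gamma q)$, and we choose $q$ to make it equal $\alpha w$. Both policies satisfy $kV^\pi(y)=\epsilon+\rho\gamma V^\pi(x)$.

The subproblem's only solution is *quick*, which gives $W(z)=\alpha w$, $W(x)=\gamma\alpha w$ and $W(y)=w$. Under *slow*, the value of $x$ is $\theta$ times that of $y$, and so equals $\theta\epsilon/(k-\rho\gamma\theta)$. Hence

$$\frac{W(x)}{V^{slow}(x)}=\alpha\cdot\frac{\gamma}{\theta}\cdot\frac{k-\rho\gamma\theta}{k-\alpha\rho\gamma^2}.\tag{1}$$

For small $\epsilon$ this is less than 1, so *slow* is optimal. Reuse loses in two ways here. It takes the worse door, which costs the factor $\alpha$. It also lowers the value of the better door, because an agent there may slip back into the room.

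## 5 Bounding the Suboptimality

The bound involves three measures: the quality of a policy, the similarity of the exits, and the chance of losing ground. Let $\alpha,\rho\in[0,1]$.

**Definition 4** *A policy $\pi$ is $\alpha$-*optimal *if $V^\pi\ge\alpha V$ at every state.*

**Definition 5** *The boundary is $\alpha$-*equivalent *with respect to $\pi^*_{\mathcal S}$ if $W(b')\ge\alpha W(b)$ for all $b,b'\in B$.*

**Definition 6** *The MDP has* stochasticity at most *$\rho$ if, from each state $s$, one step of $\pi^*$ leads to a non-goal state $s'$ with $V(s')<V(s)$ with probability at most $\rho$.*

Bowling and Veloso take $\rho$ to be the largest probability of stepping to a state of lower value. Goal states formally have value zero, so this can be read as either counting or ignoring steps into $G$. Their $\rho$ satisfies definition 6 on both readings.

### 5.1 Bound Using Comparison Functions

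We summarize the boundary by two numbers,

$$M=\max_B V,\qquad c=\frac{\min_B W}{M}.$$

If $B$ is empty or $V$ vanishes on it, we set $M=0$ and $c=1$. In all cases $0\le c\le1$, and on $B$ we have $V\le M$ and $W\ge cM$.

**Lemma 1** *We have $V\le\gamma M$ on $S'$. Moreover, if $U:S\to\mathbb R$ satisfies $U\ge V$ on $S'$ and $U\ge\gamma PU$ outside $S'$, then at every state*

$$V-W\le(1-c)\,U.$$

Informally, loss is created only inside $S'$, where it is at most a fraction $1-c$ of the optimal value. Elsewhere it is merely averaged and discounted. The proof is in appendix A.

### 5.2 Bound Using Boundary Values

The number $c$ depends on the optimal values, which the agent does not know. The theorem replaces it by an expression in $\alpha$, $\rho$ and $\gamma$.

**Theorem 1 (Bowling and Veloso)** *Let $\mathcal S=(S',B)$ be a subproblem of a goal state MDP with stochasticity at most $\rho$. If $B$ is $\alpha$-equivalent with respect to $\pi^*_{\mathcal S}$, then $\pi^*_{\mathcal S}$ is $\alpha\beta$-optimal, where*

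$$\beta=\frac{1-\sigma}{1-\sigma\alpha},\qquad \sigma=\frac{\rho\gamma^2}{1-(1-\rho)\gamma}.$$

The proof, in appendix B, applies lemma 1 twice. Taking $U=V$ shows that $\pi^*_{\mathcal S}$ is $c$-optimal. Taking a $U$ with just the two values $\gamma M$ and $\sigma M$ shows that $c\ge\alpha\beta$.

**Results from the Example.** In section 4 the boundary is $\alpha$-equivalent. For small $\epsilon$, the only step of the optimal policy to a non-goal state of lower value is from $y$ to $x$, and it has probability $\rho$. So the theorem applies. As $\epsilon\to0$ we have $\theta\to\gamma$ and $\rho\gamma^2/k\to\sigma$, so the ratio (1) tends to $\alpha\beta$. The constant is therefore best possible for every $\alpha,\rho,\gamma\in(0,1)$.

## 6 Related Work

The closest work is the original proof [Bowling and Veloso, 1999, appendix A], which is the only earlier proof of theorem 1 that we know. We keep three of its ideas: the subproblem's solution has the best expected discount at exit, the most valuable exit is the state to examine, and returning from there to $S'$ requires a drop in value. Table 1 lists what is replaced. Bowling and Veloso assessed the tightness of their bound experimentally, on grid worlds.

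| Task | Original proof | This proof |
|---|---|---|
| Relating the two policies outside $S'$ | An auxiliary non-stationary policy, and the fact that it cannot beat the best stationary one | One Bellman inequality |
| Bounding the loss at the best exit and at all other states | Two rounds of path decomposition with four auxiliary quantities, each followed by an estimate of a ratio | One maximum argument |
| Producing $\sigma$ | Bounding a discounted return probability by a geometric series | A one-step identity |

Table 1: The steps that differ between the two proofs of theorem 1.

The technique behind lemma 1 is classical. It is the maximum principle for a discounted Markov chain, a form of the monotonicity and contraction on which dynamic programming rests [Denardo, 1967]. Nonnegative functions with $U\ge\gamma PU$ are the discounted version of the excessive functions of potential theory [Dynkin and Yushkevich, 1969]. In reinforcement learning, Singh and Yee [1994] bound the loss of a greedy policy by examining a state where the loss is largest. What we add is the choice of comparison functions that yields theorem 1.

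Other guarantees for local policies are additive. Hauskrecht *et al.* [1998] show that macro-actions built from exit values accurate to within $\epsilon$ lose at most $2\epsilon\gamma/(1-\gamma)$ at the boundaries of regions. Parr [1998] constructs policy caches with provable error bounds. Jothimurugan *et al.* [2021] bound the loss from planning over subgoal regions by how much rewards and transitions vary within a region. We use none of these results.

## 7 Conclusion

We derived the Bowling–Veloso bound from one comparison inequality and two substitutions, and showed that its constant is sharp. The proof uses only two properties of the rewards: they are nonnegative, and actions taken in $S'$ earn nothing. The theorem therefore holds for any reward function with these properties.

We have not treated subproblems that aim at only part of their boundary, for which Bowling and Veloso give a separate conjecture and a deterministic result. Finding comparison functions for that case, and for several subproblems used together, is a natural next step.

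## A Proof of Lemma 1

**Proof.** Start at $s\in S'$. The agent earns nothing up to its exit from $S'$ at a state $s_\tau\in B$, so every policy has $V^\pi(s)=E^\pi[\gamma^\tau V^\pi(s_\tau)]$. Since $\pi^*_{\mathcal S}$ solves the subproblem, it attains $h=\max_\pi E^\pi[\gamma^\tau]\le\gamma$. Hence

$$V(s)\le hM\le\gamma M,\qquad W(s)\ge hcM\ge cV(s).$$

As $U\ge V$ on $S'$, the function $f=V-W-(1-c)U$ is at most 0 there.

The policy $\pi^*_{\mathcal S}$ is optimal in the MDP obtained by freezing its actions on $S'$. Outside $S'$, the Bellman equations of that MDP give $W\ge r+\gamma PW$. Together with $V=r+\gamma PV$ and $U\ge\gamma PU$, this yields

$$f\le\gamma Pf\le\gamma\max f\qquad\text{outside }S'.$$

Since $\gamma<1$, a positive maximum of $f$ can occur neither inside nor outside $S'$. So $f\le0$. $\diamond$

## B Proof of Theorem 1

**Proof.** Since $r\ge0$, lemma 1 applies to $U=V$ and gives $W\ge cV$. It remains to show that $c\ge\alpha\beta$. We may assume $M>0$, as otherwise $c=1$.

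Let $L=\{s\notin G: V(s)\le\gamma M\}$, and define

$$U=\gamma M\ \text{ on }L,\qquad U=\sigma M\ \text{ elsewhere}.$$

By lemma 1, $S'\subseteq L$, so $U\ge V$ on $S'$. The denominator of $\sigma$ is at least $\rho$, so $\sigma\le\gamma$. Thus $U$ is largest on $L$, and $U\ge\gamma PU$ there. Goal states are absorbing, so a step into $L$ from outside is a step to a non-goal state of lower value. Under $\pi^*$ it has probability at most $\rho$. Therefore, outside $L$,

$$\gamma PU\le\gamma\big(\rho\gamma+(1-\rho)\sigma\big)M=\sigma M=U,$$

by the definition of $\sigma$. So lemma 1 applies to this $U$ as well.

Choose $b\in B$ with $V(b)=M$. Then $b\notin L$, so $\alpha$-equivalence and lemma 1 give

$$cM=\min_B W\ \ge\ \alpha W(b)\ \ge\ \alpha\big(M-(1-c)\sigma M\big).$$

That is, $c(1-\sigma\alpha)\ge\alpha(1-\sigma)$, or $c\ge\alpha\beta$. $\diamond$

Finiteness of $S$ is only a convenience. For countable $S$, replace the maxima and minima over states by suprema and infima, and let $V(b)\to M$ in the last display. All the functions involved are bounded.
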